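# A Short Proof That Local Search Works for Clustering with Fair-Center Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

The representative $k$-median problem asks for a cheapest set of at most $k$ facilities that includes a prescribed number from each of $\ell$ disjoint groups. Zhang et al. (2024) proved that local search with swaps of size $(\ell+1)^2$ yields a $(4\ell+5)$-approximation for it. We give a short, self-contained proof of their theorem. We pair the facilities of a local optimum with those of a global optimum so that an associated digraph has as many cycles as possible, and read the test swaps and their weights off this digraph. The argument shows that

(i) swaps of size $\ell(\ell+1)$ already give the ratio $4\ell+1$, and

(ii) after a small modification, swaps of size $\ell$ give the ratio $4\ell+13$. No smaller swap size gives a bounded ratio.

## 1 Introduction

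The centers of a clustering often serve as a summary of the data, and a summary chosen by cost alone may omit entire demographic groups. Clustering with fair-center representation prevents this by giving each group a quota of centers (Kleindessner, Awasthi, and Morgenstern 2019). We consider its $k$-median version, the *representative $k$-median* (REP-$k$-MED) problem (Thejaswi, Ordozgoiti, and Gionis 2021).

**Definition 1 (REP-$k$-MED)** *We are given finite sets $\mathcal C$ of clients and $\mathcal F$ of facilities in a space with metric $d$, a partition of $\mathcal F$ into groups $\mathcal G_1,\dots,\mathcal G_\ell$, an integer $k\le|\mathcal F|$, and positive integers $r[1],\dots,r[\ell]$ with sum at most $k$. A set $\mathcal S\subseteq\mathcal F$ is feasible if $|\mathcal S|\le k$ and $|\mathcal S\cap\mathcal G_t|\ge r[t]$ for all $t$. The task is to find a feasible set minimizing the cost $\sum_{j\in\mathcal C}d(j,\mathcal S)$.*

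The *$p$-swap heuristic* starts from a feasible set of size $k$. It replaces the current set $\mathcal S$ by a cheaper feasible set $\mathcal S'$ with $|\mathcal S'\setminus\mathcal S|\le p$ for as long as one exists. A feasible set admitting no such move is *locally optimal*.

For many years, guarantees for this heuristic were known only for $\ell\le2$. Zhang et al. (2024) settled the general case by proving the ratio $4\ell+5$ for $p=(\ell+1)^2$. They also showed that the ratio is unbounded for $p<\ell$, and asked how the gap between these swap sizes could be narrowed.

### 1.1 Our Results

Our main contribution is a simple proof of the following statement.

**Theorem 1** *For every instance of REP-$k$-MED with $\ell$ groups and every $p\ge\ell(\ell+1)$, a locally-optimal solution of the $p$-swap heuristic costs at most $4\ell+1$ times the optimum.*

Taking $p=(\ell+1)^2$ gives the main theorem of Zhang et al. (2024), with a slightly better ratio. The whole proof is in Section 2 and relies on no outside result. A variation of it answers their question about the swap size.

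**Theorem 2** *For every instance of REP-$k$-MED with $\ell$ groups, a locally-optimal solution of the $\ell$-swap heuristic costs at most $4\ell+13$ times the optimum.*

### 1.2 Our Techniques

As usual, we add up inequalities saying that certain *test swaps* do not improve the local optimum. The swaps must be feasible and small. Moreover, a swap may increase the cost of a client by about its current cost, and another swap must compensate for this.

Zhang et al. (2024) meet these requirements in stages. They introduce an artificial group, assemble valid swaps from almost-valid ones by a procedure with five while-loops, and prove four lemmas about its output. They then sort the swaps into levels, using an auxiliary graph on the groups and two further claims. To our knowledge, theirs is the only earlier proof for $\ell>2$.

We replace these stages by one extremal choice. We first pair the two solutions so that swapping *any* set of pairs is feasible. A pairing defines a digraph with all out-degrees one. If a group appears twice on a cycle, or twice on a path outside the cycles, then exchanging two partners creates an additional cycle. For a pairing with the most cycles, all these cycles and paths therefore have at most $\ell$ vertices. This one observation bounds both the size of the swaps and the number of levels.

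### 1.3 Related Work

Several of our ingredients come from earlier work. The test-swap analysis of $k$-median is due to Arya et al. (2001), and its formulation through the nearest-facility map $\tau$ is due to Gupta and Tangwongsan (2008). The map $\gamma$ and the corresponding reassignment bound come from the work of Hajiaghayi, Khandekar, and Kortsarz (2012) on two groups, which Friggstad and Zhang (2016) sharpened to a tight ratio of $5+\varepsilon$. Those analyses cancel unwanted terms with additional swaps. The weights $1,2,3,\dots$ that we use for this purpose are the idea of Zhang et al. (2024), and our Lemma 1 takes over the role of their acyclicity claim.

Our digraph is essentially the one that Ahmadian, Friggstad, and Swamy (2013) decompose into paths and cycles for mobile facility location. There the pairing is dictated by the two solutions, whereas we are free to optimize it. Cohen-Addad et al. (2022) also obtain swaps by cutting a digraph of out-degree one. Our exchange step adapts the familiar way in which a transposition splits a cycle of a permutation.

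Ratios independent of $\ell$ are attainable by linear programming (Krishnaswamy et al. 2011; Hotegni, Mahabadi, and Vakilian 2023). Our concern here is the plain swap heuristic.

## 2 The Approximation Guarantee of the $\ell(\ell+1)$-Swap Heuristic

This section proves Theorem 1. We build the test swaps in Section 2.1, bound their effect on a client in Section 2.2, and take a weighted sum in Section 2.3.

Let $\mathcal S$ be locally optimal. If $|\mathcal S|<k$, then opening any further facility is an allowed move, so every client is already served by its nearest facility in $\mathcal F$ and $\mathcal S$ is optimal. We may thus assume $|\mathcal S|=k$. Let $\mathcal O$ be an optimal solution, padded to size $k$.

For a client $j$, let $s_j\in\mathcal S$ and $o_j\in\mathcal O$ be nearest facilities, at distances $S_j$ and $O_j$. For $o\in\mathcal O$, let $\tau(o)$ be a facility of $\mathcal S$ nearest to $o$, with $\tau(o)=o$ if $o\in\mathcal S$. For $i\in\tau(\mathcal O)$, let $\gamma(i)$ be a facility of $\tau^{-1}(i)$ nearest to $i$.

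### 2.1 Building the Test Swaps

A *pairing* is a bijection $\mu:\mathcal S\to\mathcal O$ that fixes every facility of $\mathcal S\cap\mathcal O$ and has, for each $t$, at least $r[t]$ of its pairs $\{i,\mu(i)\}$ inside $\mathcal G_t$. Pairings exist because both solutions are feasible: pair the common facilities with themselves, form as many further pairs as possible inside each group, and pair the rest arbitrarily.

*Swapping* a set $B\subseteq\mathcal S$ produces the solution
$$\mathcal S[B]=(\mathcal S\setminus B)\cup\mu(B).$$
The $k$ pairs are disjoint, and $\mathcal S[B]$ consists of one facility from each. Hence $\mathcal S[B]$ is feasible for every $B$.

Given a pairing, let $D$ be the digraph on $\mathcal S$ with an arc from each $u$ to
$$f(u)=\tau(\mu(u)).$$
Every vertex has out-degree one, so the walk from any vertex eventually runs around a cycle. Loops count as cycles. A vertex is *cyclic* if it lies on a cycle, and a *tail* is a directed path of non-cyclic vertices.

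**Lemma 1** *There is a pairing for which every cycle and every tail of $D$ has at most $\ell$ vertices.*

**Proof** Choose a pairing that maximizes the number of cycles. Suppose that a cycle or tail has more than $\ell$ vertices. Then it contains a path $u\to f(u)\to\dots\to v$ whose ends $u\ne v$ belong to the same group. Neither end lies in $\mathcal S\cap\mathcal O$, since such vertices carry loops.

Exchange $\mu(u)$ and $\mu(v)$. The number of pairs inside each group is unchanged, so the result is a pairing. In $D$, the arcs leaving $u$ and $v$ exchange their heads, which closes the segment $f(u)\to\dots\to v$ into a cycle. If $u$ and $v$ were on a cycle, that cycle splits in two. If they were on a tail, all old cycles survive and a new one appears. Either way the number of cycles grows, a contradiction. □

Fix such a pairing. *Cut* the arc leaving $u$ if $u$ is non-cyclic and $\mu(u)\ne\gamma(f(u))$. The *blocks* are the vertex sets of the weakly connected components that remain when the cut arcs are removed. They partition $\mathcal S$, and each test swap consists of swapping one block.

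**Lemma 2** *Every block has at most $\ell(\ell+1)$ vertices.*

**Proof** Each vertex is entered by at most one uncut arc from a non-cyclic vertex. A block is therefore a tail, or a cycle with at most one tail attached to each of its vertices. By Lemma 1, it has at most $\ell+\ell\cdot\ell$ vertices. □

### 2.2 Bounding the Reassignment Costs

Write $\delta_j(B)=d(j,\mathcal S[B])-S_j$. By Lemma 2 and local optimality, every block $B$ satisfies
$$\sum_{j\in\mathcal C}\delta_j(B)\ge0.\tag{1}$$
The arc from $\mu^{-1}(\gamma(i))$ to $i$ is never cut, which gives the following.

**Fact 1** *If a block $B$ contains $i\in\tau(\mathcal O)$, then $\gamma(i)\in\mu(B)$.*

By the definition of $\tau$, every client $j$ also satisfies
$$d(o_j,\tau(o_j))\le d(o_j,s_j)\le S_j+O_j.\tag{2}$$

**Lemma 3** *Let $B$ be a block, $j$ a client, and $i=\tau(o_j)$. Then*

(a) *$\delta_j(B)\le0$ if $s_j\notin B$;*

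(b) *$\delta_j(B)\le O_j-S_j$ if $o_j\in\mu(B)$;*

(c) *$\delta_j(B)\le2O_j$ if $i\notin B$;*

(d) *$\delta_j(B)\le2O_j+d(i,\gamma(i))$ if $i\in B$.*

**Proof** In the four cases, $\mathcal S[B]$ contains $s_j$, $o_j$, $i$ and $\gamma(i)$ respectively, the last by Fact 1. For (c) and (d), note that $d(j,i)\le O_j+d(o_j,i)\le S_j+2O_j$ by (2). □

### 2.3 Weighting the Test Swaps

Let $w(u)$ be one plus the number of cut arcs on the walk from $u$ in $D$. Only arcs leaving non-cyclic vertices are cut, so Lemma 1 gives $1\le w(u)\le\ell+1$. We have $w(u)=w(f(u))+1$ if the arc leaving $u$ is cut, and $w(u)=w(f(u))$ otherwise. In particular, $w$ takes a single value $w(B)$ on each block $B$. Define
$$\Phi_j=\sum_{\text{blocks }X}w(X)\,\delta_j(X).$$

**Lemma 4** *Every client $j$ satisfies $\Phi_j\le(4\ell+1)O_j-S_j$.*

**Proof** Let $i=\tau(o_j)$, and let $A$ and $B$ be the blocks with $o_j\in\mu(A)$ and $s_j\in B$. By Lemma 3(a), all other blocks contribute at most zero to $\Phi_j$. By Lemma 3(b), $\delta_j(A)\le O_j-S_j$. There are three cases.

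(i) $A=B$. Then
$$\Phi_j\le w(A)(O_j-S_j)\le w(A)\,O_j-S_j.$$

(ii) $A\ne B$ and $i\notin B$. Lemma 3(a) gives $\delta_j(A)\le0$, so $w(A)\delta_j(A)\le\delta_j(A)\le O_j-S_j$. With Lemma 3(c),
$$\Phi_j\le(2w(B)+1)\,O_j-S_j.$$

(iii) $A\ne B$ and $i\in B$. The arc from $\mu^{-1}(o_j)\in A$ to $i\in B$ is cut, so $w(A)=w(B)+1$ and hence $w(B)\le\ell$. The definition of $\gamma$ and (2) give $d(i,\gamma(i))\le d(i,o_j)\le S_j+O_j$. With Lemma 3(d),
$$\Phi_j\le(w(B)+1)(O_j-S_j)+w(B)(3O_j+S_j)=(4w(B)+1)\,O_j-S_j.$$

The coefficient of $O_j$ is at most $\ell+1$, $2\ell+3$ and $4\ell+1$ respectively. Since $\ell\ge1$, none of these exceeds $4\ell+1$. □

Multiplying (1) by $w(B)$ and summing over the blocks, we obtain
$$0\le\sum_{j\in\mathcal C}\Phi_j\le(4\ell+1)\sum_{j\in\mathcal C}O_j-\sum_{j\in\mathcal C}S_j.$$
This proves Theorem 1.

## 3 The Locality Gap of the $\ell$-Swap Heuristic

This section proves Theorem 2 and is not needed for Theorem 1. Let $\mathcal S$ now be locally optimal for $p=\ell$. We start again from the pairing of Lemma 1, but choose $\gamma$, the blocks and the weights differently.

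For $o\in\mathcal O$, set $c(o)=1$ if $\mu^{-1}(o)$ is cyclic and $c(o)=2$ otherwise. For $i\in\tau(\mathcal O)$, let $\gamma(i)$ minimize $c(o)\,d(i,o)$ over $o\in\tau^{-1}(i)$, with $\gamma(i)=i$ if $i\in\mathcal O$. Cut the arc leaving $u$ whenever $\mu(u)\ne\gamma(f(u))$, even if $u$ is cyclic. Fact 1 holds as before. At most one uncut arc enters each vertex, so every block is a path or a cycle of $D$. Each vertex of $\mathcal S\cap\mathcal O$ keeps its loop and forms a block by itself.

Let $h(B)$ be the least number of arcs on a walk in $D$ from $B$ to a cyclic vertex, so that $0\le h(B)\le\ell$. Set $w(B)=2$ if $h(B)=0$, and $w(B)=h(B)+4$ otherwise.

**Lemma 5** *Let $o\in\mu(A)$ and $i=\tau(o)\in B$, where the blocks $A$ and $B$ may coincide. If $o\ne\gamma(i)$, then $w(B)\le\ell+3$ and*
$$w(B)\,d(i,\gamma(i))\le(w(A)-1)\,d(i,o).$$

**Proof** The arc from $u=\mu^{-1}(o)$ to $i$ is cut, so $A$ is a path ending at $u$.

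If $u$ is cyclic, then so is $i$, and $w(A)=w(B)=2$. Since $u$ is the only cyclic in-neighbor of $i$, we have $c(\gamma(i))=2$. Hence $2d(i,\gamma(i))\le d(i,o)$.

If $u$ is non-cyclic, then $A$ is a tail leading to $i$, so $h(A)\ge h(B)+1$. When $h(B)=0$, we have $w(B)=2$, $w(A)\ge5$ and $d(i,\gamma(i))\le2d(i,o)$. When $h(B)>0$, we have $w(B)\le w(A)-1\le\ell+3$. In this last case all in-neighbors of $i$ are non-cyclic, so $d(i,\gamma(i))\le d(i,o)$. □

We next split the long blocks. By Lemma 1, a block with $q>\ell$ vertices is a path $u_1,\dots,u_q$. It avoids $\mathcal S\cap\mathcal O$ and satisfies
$$u_1\notin\tau(\mathcal O),\qquad\mu(u_x)=\gamma(u_{x+1})\quad(1\le x<q).\tag{3}$$
Choose $a<b\le\ell+1$ with $u_a$ and $u_b$ in the same group, and exchange their partners. As in Lemma 1, the result is a pairing. Split off $u_{a+1},\dots,u_b$ as a new block. It has at most $\ell$ vertices, and its set of partners is $\{\gamma(u_{a+1}),\dots,\gamma(u_b)\}$. The remaining sequence again satisfies (3), so we can repeat until all blocks have at most $\ell$ vertices. Throughout, $\gamma$ stays fixed and each piece inherits the weight of its original block.

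The final blocks satisfy (1), because they have size at most $\ell$. They satisfy Fact 1 by construction, and hence Lemma 3. Lemma 5 also remains true, since splitting does not change the weight of the swap that opens or closes any given facility.

Now consider the three cases in the proof of Lemma 4. All weights lie in $[2,\ell+4]$, so cases (i) and (ii) give $\Phi_j\le(2\ell+9)O_j-S_j$. In case (iii), Fact 1 implies $o_j\ne\gamma(i)$. Lemma 3, Lemma 5 and (2) then give
$$\begin{aligned}
\Phi_j&\le w(A)(O_j-S_j)+2w(B)\,O_j+(w(A)-1)(S_j+O_j)\\
&=(2w(A)+2w(B)-1)\,O_j-S_j\\
&\le(4\ell+13)\,O_j-S_j.
\end{aligned}$$
Since $\sum_j\Phi_j\ge0$ by (1), Theorem 2 follows.

For completeness, we recall why the swap size cannot be reduced. The instance is that of Zhang et al. (2024), who adapted it from Krishnaswamy et al. (2011). Take sites $1,\dots,\ell+1$ at mutual distance one, with one client at the last site and $m$ clients at each of the others. Let $\mathcal G_t$ consist of a *left* facility at site $t$ and a *right* facility at site $t+1$, and set $r[t]=1$ and $k=\ell$.

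The all-left solution costs $1$. Every other feasible solution costs at least $m$, because it has no facility at site $t$ when $\mathcal G_t$ is the first group whose right facility it uses. The all-right solution costs exactly $m$ and differs from the all-left solution in $\ell$ facilities. It is therefore locally optimal for every $p<\ell$, however large $m$ is.

## 4 Conclusions

The guarantee of local search for REP-$k$-MED follows from choosing a pairing with the most cycles and applying the standard reassignment bounds. The same choice shows that $\ell$ is exactly the smallest swap size with a bounded approximation ratio. We have not determined whether the ratio must grow linearly with $\ell$, or whether swaps of size $\ell$ already achieve the ratio of Theorem 1.
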